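# Learning Survival Models with Right-Censored Reporting Delays: Nonparametric Consistency and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In many time-to-event studies, an event becomes known only when it is reported, and follow-up may end before the report arrives. Shikuri and Fujisawa (2025) proved that parametric event and reporting hazards can be estimated consistently from such data under identifiability and regularity assumptions. For short observation windows, they borrowed parameters from a source cohort. In this study, we remove the parametric forms and determine the optimal rates. We first construct estimators that are consistent without regularity conditions. No source cohort is needed, however short the window, if the event hazards are proportional with a nonconstant covariate effect. For bounded models that are smooth in the covariates, we then prove matching finite-sample upper and lower bounds under unknown covariate-dependent censoring. These bounds give the exact order of the minimax risk in the two sample sizes, the window length, the covariate effect, and the tail of the delay distribution.

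## 1 Introduction

Survival analysis infers the distribution of an event time from incomplete follow-up. Its most common regression model writes the hazard as a baseline function of time multiplied by a function of the covariates (Cox, 1972). Much of the appeal of this model is that the baseline needs no parametric form.

Censoring limits what can be learned about a newly enrolled cohort. If risk must be evaluated after a short time $\tau$, all follow-up is administratively censored at $\tau$. Transfer learning compensates with data from related cohorts (Li et al., 2016; Bellot and van der Schaar, 2019).

Reporting delays add a further difficulty, because an individual without a report may already have experienced the event. They have been studied in clinical trials (Hu and Tsiatis, 1996), disease surveillance (Lagakos et al., 1988; Kalbfleisch and Lawless, 1989), and insurance (Buchardt et al., 2025). Within a finite window, frequent events with slow reporting can look exactly like rare events with fast reporting.

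We consider the setting of Shikuri and Fujisawa (2025), in which the cohort is known and the event time is revealed by the report. They proved consistency of a parametric likelihood estimator without administrative censoring, with administrative censoring, and after transfer (their Theorems 1, 2, and 4). They also expanded the covariance of the transfer estimator for a fixed model and window. These results assume identifiability, and they do not say how much data a short window requires.

In this study, we first prove nonparametric versions of all three consistency results (Theorem 1). We then show that the minimax error in estimating the event risk on $[0,\tau]$, relative to the size $\tau$ of that risk, has order

$$
\sqrt{\frac{\log(n\tau^2)}{n\tau^2}}+\min\Bigl\{1,\ \frac{1}{\sigma\tau^{p}\sqrt n},\ \frac1{\sqrt{n_s\tau}}+\eta\Bigr\}
\tag{1}
$$

(Theorems 2 and 3). Here $n$ and $n_s$ are the target and source sample sizes, $\sigma$ measures the covariate effect, and $\eta$ bounds the probability of a long delay. The exponent is $p=3$ if the delay may depend on the covariates and $p=2$ if it does not. Appendix B credits the earlier ideas that we use, and Appendix D contains the proofs.

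## 2 Parametric Survival Analysis with Reporting Delays

This section fixes the notation and recalls the parametric results.

Let $X\in\mathbb R^d$ have law $P$. The event time $T_1$, the reporting delay $T_2$, and the censoring time $C\in[0,\infty]$ are mutually independent given $X$. We write $f_j$, $F_j$, $h_j$, and $\Lambda_j$ for the conditional density, distribution function, hazard, and cumulative hazard of $T_j$, often omitting the argument $x$. Put

$$
S(y\mid x):=\Pr(T_1+T_2>y\mid x),\quad G(y\mid x):=\Pr(C\ge y\mid x),\quad H(t,u\mid x):=F_1(t\mid x)F_2(u\mid x).
$$

For a window $\tau\in(0,\infty]$, we observe $n$ independent copies of $X$, $Y:=\min\{T_1+T_2,C,\tau\}$, and $V:=\mathbb I(T_1+T_2\le\min\{C,\tau\})$. The pair $(Z,U):=(T_1,T_2)$ is observed only when $V=1$. For finite $\tau$, let $t_k:=2^{-k}\tau$. A prime marks a competing model or value.

Shikuri and Fujisawa (2025) parameterize $(f_1,f_2)$ by a finite-dimensional vector and assume uniform convergence of the log likelihood. For $\tau<\infty$, their Assumption 3 requires the product $f_1(z\mid x)f_2(u\mid x)$ on $z+u\le\tau$ to determine that vector. Without restrictions on the densities, this requirement fails. The transformation

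$$
(f_1,f_2)\longmapsto\bigl(c(x)f_1,\ f_2/c(x)\bigr)\quad\text{on }[0,\tau]
\tag{2}
$$

leaves the law of the data unchanged. The central problem is therefore to learn the scale $c(x)$.

## 3 Nonparametric Survival Analysis under Right-Censored Reporting Delays

This section establishes consistency without parametric forms.

### 3.1 Problem Setting

We call $\hat F_j(t\mid\cdot)$ *consistent* if $\mathbb E|\hat F_j(t\mid X)-F_j(t\mid X)|\to0$, where $X\sim P$ is independent of the data. We impose no smoothness, boundedness, or compactness. The following positivity condition is also a standing assumption of Shikuri and Fujisawa (2025).

**Assumption 1.** For $P$-almost every $x$, the functions $f_1(\cdot\mid x)$, $f_2(\cdot\mid x)$, and $G(\cdot\mid x)$ are positive on $(0,\tau)$.

A *source cohort* is an independent sample of size $n_s$ with the same conditional law of $T_2$. It has its own event hazard $h_s$, covariate law $P_s$, censoring law, and window.

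### 3.2 Estimator Formulation

We begin with the product $H$. Partition $\mathbb R^d$ into cubes of side $n^{-1/(d+1)}$. Among the individuals in the cube containing $x$, let $\hat N_x$ be the empirical subdistribution of $(Z,U)$ on $\{V=1\}$, and let $\hat\pi_x(y)$ be the fraction with $Y\ge y$. With $0/0:=0$, define

$$
\hat A_x(dz,du):=\frac{\hat N_x(dz,du)}{\hat\pi_x(z+u)},\qquad
\hat H_x(dz,du):=e^{-\hat A_x\{z'+u'\le z+u\}}\hat A_x(dz,du).
$$

Write $\hat H(t,u\mid x):=\hat H_x([0,t]\times[0,u])$.

**Lemma 1.** The measure $\hat H_x$ has mass at most one. Under Assumption 1, $\mathbb E|\hat H(t,u\mid X)-H(t,u\mid X)|\to0$ whenever $t+u<\tau$.

Ratios of $H$ give ratios of $F_1$, which are unaffected by (2). Under proportional hazards, they have the form $R_a(l):=(1-e^{-al})/(1-e^{-a})$, where $a$ is a cumulative hazard. Two such ratios at two different risk levels determine $a$.

**Lemma 2.** On the set where $a,a'>0$, $a\ne a'$, and $0<l_2<l_1<1$, the map

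$$
\Pi(a,a',l_1,l_2):=\bigl(R_a(l_1),R_a(l_2),R_{a'}(l_1),R_{a'}(l_2)\bigr)
$$

is a homeomorphism onto an open subset of $\mathbb R^4$. Moreover, $R_a(l_1)\ne R_{a'}(l_1)$ on this set.

**Theorem 1.** Under Assumption 1, in each of the following cases there are estimators of $F_1(t\mid\cdot)$ and $F_2(t\mid\cdot)$ that are consistent for every $t<\tau$ and every law belonging to that case.

**(a)** There is no administrative censoring: $\tau=\infty$.

**(b)** We have $\tau<\infty$ and $h_1(t\mid x)=\lambda(t)\phi(x)$ on $[0,\tau]$, where $\lambda$ and $\phi$ are unknown and $\phi(X)$ is not almost surely constant.

**(c)** We have $\tau<\infty$, a source cohort without administrative censoring satisfies Assumption 1, $P\ll P_s$, and $n_s\to\infty$. If in addition $h_1(t\mid x)/h_s(t\mid x)$ does not depend on $t$, consistent estimators exist for every $t\ge0$.

In case (b), the delay may depend on $x$ in an arbitrary way. The condition on $\phi$ cannot be dropped. If $\phi$ is constant, any constant $c\in(1,1/F_1(\tau))$ in (2) gives an indistinguishable proportional hazards model.

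Lemma 2 also weakens the hypothesis of the parametric theorem. In a proportional hazards family with $\phi(X)$ nonconstant at the true parameter, it forces $c(x)=1$ in (2). The product condition of Shikuri and Fujisawa (2025) then holds at the true parameter as soon as $f_1$ and $f_2$ are separately identifiable on $[0,\tau]$.

## 4 Minimax Rates for Administratively Censored Reporting Delays

Theorem 1 offers two ways to learn the scale from a finite window: a covariate effect and a source cohort. This section determines how much each contributes.

### 4.1 Transfer Setting

Let $X\in[0,1]^d$. Its law is unknown and may be discrete, continuous, or mixed. Put $m:=\lfloor d/2\rfloor+1$. Let $\mathcal H$ be the Sobolev space on the cube with $\|g\|_{\mathcal H}^2:=\sum_{|\alpha|\le m}\|\partial^\alpha g\|_{L^2}^2$, and let $\|a\|_{C^m}:=\max_{|\alpha|\le m}\sup|\partial^\alpha a|$. For a signed measure $\nu$ and a function $a$, define

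$$
\|\nu\|:=\sup_{\|g\|_{\mathcal H}\le1}\Bigl|\int g\,d\nu\Bigr|,\qquad
\|a\|:=\|aP\|,\qquad |a|_\circ:=\|a-\mathbb Ea(X)\|.
$$

We estimate the measure $F_j(t\mid\cdot)P$. Its error in $\|\cdot\|$ controls the errors in $\mathbb E[g(X)\mathbb I(T_j\le t)]$ simultaneously over the unit ball of $\mathcal H$. The choice $g=1$ gives the cohort risk. Corollary 1 below treats individual risks.

Fix $B\ge1$. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide constants depending only on $(B,d)$.

**Assumption 2.** We have $\tau\le1/4$ and $n\tau^2\ge4$. For all $x$ and $t\le\tau$,

$$
\|h_1(t\mid\cdot)\|_{C^m}\le B,\quad \|f_2(t\mid\cdot)\|_{C^m}\le B,\quad
h_1(t\mid x)\ge\frac1B,\quad F_2(t\mid x)\ge\frac tB,\quad G(\tau\mid x)\ge\frac1B.
$$

**Assumption 3.** If $n_s\ge1$, the source cohort has window $1$ and $dP/dP_s\le B$. For a given $\eta\in[0,1/2]$, all $x$, and all $t\le1$,

$$
\|h_s(t\mid\cdot)\|_{C^m}\le B,\quad \|f_2(t\mid\cdot)\|_{C^m}\le B,\quad
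h_s(t\mid x)\ge\frac1B,\quad F_2(\tfrac12\mid x)\ge1-\eta,\quad G_s(1\mid x)\ge\frac1B.
$$

No smoothness in time is assumed, and the censoring laws need not be continuous in $x$. Without a source cohort, $\tau\le1/4$ is only a choice of time unit. We study three classes:

- $\mathcal M_0$ contains all laws satisfying Assumptions 2 and 3.
- $\mathcal M_3(\sigma)$ also requires $h_1(t\mid x)=\lambda(t)\phi(x)$ on $[0,\tau]$, with $|\log\phi|_\circ\ge\sigma$.
- $\mathcal M_2(\sigma)$ further requires that $f_2$ does not depend on $x$.

The quantity $|\log\phi|_\circ$ vanishes exactly when $\phi(X)$ is almost surely constant. If $\phi(x)=e^{\beta^\top x}$ and $\operatorname{Cov}(X)\succeq I/B$, it has the order of $|\beta|$.

### 4.2 Two-Stage Estimation

**Censoring adjustment.** Consider a cohort of size $N$ with window $\omega\in\{\tau,1\}$, and an estimate $\hat P$ of $P$. For a function $\psi(x,z,u)$, define the measure

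$$
\hat\mu[\psi]:=\frac1N\sum_{i:V_i=1}w_i(Y_i)\,\psi(X_i,Z_i,U_i)\,\delta_{X_i}.
$$

Here $w(y)$ is the minimizer over $[0,B^2]^N$, of least Euclidean length, of

$$
\Bigl\|\frac1N\sum_{i=1}^N\mathbb I(Y_i\ge y)\,w_i\,\delta_{X_i}+\hat\mu[\mathbb I(z+u<y)]-\hat P\Bigr\|.
\tag{3}
$$

The middle term uses only weights from times before $y$. Hence the weights are found by solving at most $N+1$ convex quadratic programs in chronological order.

**Lemma 3.** Let the cohort be a target or source sample under Assumptions 2 and 3. Let $\hat P$ be the empirical law of $N'$ independent draws from $P$, which are either the cohort's own covariates or independent of the cohort. For every nonrandom $\psi$ with $\bar\psi(z,u):=\|\psi(\cdot,z,u)\|_{C^m}$ bounded,

$$
\mathbb E\Bigl\|\hat\mu[\psi]-\Bigl(\iint\psi f_1f_2\Bigr)P\Bigr\|
\lesssim\Bigl(\frac1N\iint\bar\psi^2\Bigr)^{1/2}+\Bigl(\frac1{\sqrt N}+\frac1{\sqrt{N'}}\Bigr)\iint\bar\psi.
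$$

The integrals are over $z+u\le\omega$, and $f_1$ is the event density of that cohort.

**First stage.** Split the target sample into halves, and let $\hat P$ be the empirical covariate law of the first half. Using this $\hat P$, construct $\hat\mu$ from the first half and $\hat\mu_s$ from the source. Write $\hat\mu(t,u)$ and $\hat\mu_s(t,u)$ for their values at the indicator of $[0,t]\times[0,u]$, and let $H_s$ be the source version of $H$. Set

$$
\mathcal D(M):=\frac1{\tau^2}\sum_{k\ge1}\bigl(\|M(t_k,t_1)\|+\|M(t_1,t_k)\|\bigr),\qquad
\mathcal D_s(M):=\frac1\tau\|M(\tfrac12,t_1)\|+\|M(\tfrac12,\tfrac12)\|.
$$

A *candidate* is a triple $(h_1',f_2',h_s')$ that obeys the restrictions of the class under consideration, with $\sigma$ replaced by zero. Let $\varepsilon:=(n\tau^2)^{-1/2}$ and $\varepsilon_s:=\varepsilon+(n_s\tau)^{-1/2}$. Select a candidate that brings

$$
\mathcal Q:=\varepsilon^{-1}\mathcal D(\hat\mu-H'\hat P)+\varepsilon_s^{-1}\mathcal D_s(\hat\mu_s-H_s'\hat P)
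$$

within $1$ of its infimum, omitting the source terms if $n_s=0$. Denote its distribution functions by $\hat F_1$ and $\hat F_2$.

The key step is the following deterministic inequality, which converts an error in the product into errors in its factors.

**Lemma 4.** For a candidate, put $D:=\mathcal D(H'-H)$, $D_s:=\mathcal D_s(H_s'-H_s)$, and

$$
L:=\frac1\tau\sum_{j=1}^2\sum_{k\ge1}\|F_j'(t_k)-F_j(t_k)\|.
$$

Then $L\lesssim1$. If $n_s\ge1$, then $L\lesssim D+D_s+\eta$. In $\mathcal M_p(\sigma)$ with $p\in\{2,3\}$ and $\sigma>0$, we also have $L\lesssim D/(\sigma\tau^{p-1})$.

**Second stage.** Construct $\tilde\mu$ from the second half of the target sample and its own empirical covariate law $\tilde P$. Let $b(z)$ be the largest $t_k$, $k\ge1$, not exceeding $\tau-z$. Define

$$
\hat\nu_1(t):=\tilde\mu[\psi_t],\qquad
\psi_t(x,z,u):=\frac{\mathbb I\bigl(z\le\min\{t,\tau-n^{-1/2}\},\ u\le b(z)\bigr)}{\hat F_2(b(z)\mid x)}.
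$$

Define $\hat\nu_2(t)$ by exchanging $z$ with $u$ and $\hat F_2$ with $\hat F_1$. The procedure does not use the value of $\sigma$.

### 4.3 Upper and Lower Bounds

Let $\rho$ be the minimum in (1), and let $r$ be the whole expression. The second entry of the minimum is omitted for $\mathcal M_0$ and when $\sigma=0$. The third is omitted when $n_s=0$.

**Theorem 2.** For every law in $\mathcal M_0$, $\mathcal M_3(\sigma)$, or $\mathcal M_2(\sigma)$, the estimator for that class satisfies, for $j=1,2$ and $t\le\tau$,

$$
\frac1\tau\,\mathbb E\|\hat\nu_j(t)-F_j(t)P\|
\lesssim\frac1{\sqrt{n\tau^2}}\Bigl(1+\log\frac{\tau}{\max\{\tau-t,\ n^{-1/2}\}}\Bigr)^{1/2}+\rho\ \lesssim\ r.
$$

**Theorem 3.** There is $B_0(d)$ such that, for $B\ge B_0(d)$, $0\le\sigma\le1/40$, and each of these classes $\mathcal M$,

$$
\inf_{\hat\vartheta}\ \sup_{\mathcal M}\ \frac1\tau\,\mathbb E\bigl|\hat\vartheta-\Pr(T_1\le\tau)\bigr|\gtrsim r.
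$$

This holds even if $X$ is known to be uniform on $\{0,1\}^d$, $C=\infty$, and the target follows a Cox model with $\phi(x)=e^{\beta^\top x}$.

Thus (1) is the minimax rate on $[0,\tau]$, uniformly in $(n,n_s,\tau,\sigma,\eta)$. The bound carries over to individual risks.

**Corollary 1.** In the setting of Theorem 2, there are estimators with $\mathbb E\int(\tilde F_j(t)-F_j(t))^2\,dP\lesssim\tau^2r$ for $t\le\tau$. On the subclass of $\mathcal M_p(\sigma)$ with $\phi(x)=e^{\beta^\top x}$ and $\operatorname{Cov}(X)\succeq I/B$, there is an estimator with

$$
\sup_{t\le\tau}\ \frac1\tau\,\mathbb E\sup_x|\tilde F_1(t\mid x)-F_1(t\mid x)|\lesssim r.
$$

The latter rate is minimax under the conditions of Theorem 3.

For fixed $\tau$ and $\sigma>0$, the target cohort alone gives the rate $n^{-1/2}$ at every $t<\tau$. At the endpoint, the optimal rate is $\sqrt{(\log n)/n}$, and no amount of source data removes the logarithm.

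For short windows, vanishing relative error requires the following sample sizes, and these are also sufficient.

| Available information | Requirement |
|---|---|
| Proportional hazards, covariate-dependent delay, no source | $n\sigma^2\tau^6\to\infty$ |
| Proportional hazards, covariate-free delay, no source | $n\sigma^2\tau^4\to\infty$ |
| Source cohort, no proportional hazards assumption | $n\tau^2\to\infty$, $n_s\tau\to\infty$, $\eta\to0$ |

The exponents have a simple explanation. The target yields about $n\tau^2$ reports. Rescaling the event distribution by a constant factor changes the relative shapes of the event densities across covariate values by an amount of order $\sigma\tau$. If the delay may depend on $x$, a change in $\phi$ can cancel this term, leaving only $\sigma\tau^2$.

## 5 Conclusion

This study showed that event and delay distributions can be learned from right-censored reports without parametric hazards, and it determined the minimax cost of a short window and the benefit of transfer. The results concern statistical accuracy. The first stage of Section 4.2 uses $B$ and $\eta$, and we have not shown that it can be computed efficiently. Identifiable parametric families outside the cases of Theorem 1 remain covered by Shikuri and Fujisawa (2025). Practical algorithms, numerical comparisons, and optimal constants are left for future work.

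## Appendix A Notations

| Notation | Description |
|---|---|
| $H$, $H_s$ | product of the event and delay distribution functions in the target and source |
| $S$, $G$ | survival functions of $T_1+T_2$ and $C$ |
| $t_k$ | $2^{-k}\tau$ |
| $\lVert\cdot\rVert$, $\lvert\cdot\rvert_\circ$ | dual Sobolev norm and its centered version |
| $\varepsilon$, $\varepsilon_s$ | $(n\tau^2)^{-1/2}$ and $\varepsilon+(n_s\tau)^{-1/2}$ |
| $\rho$, $r$ | the minimum in (1) and the whole of (1) |

## Appendix B Related Work

### B.1 Truncation and the Unknown Scale

The ambiguity (2) is classical in retrospective ascertainment (Lagakos et al., 1988; Kalbfleisch and Lawless, 1989). The idea that proportional hazards can recover a scale lost to right truncation, except when the covariate effect vanishes, goes back to Finkelstein et al. (1993). Vakulenko-Lagun et al. (2020) discuss identifiability in that model, and Zilberstein et al. (2026) study its optimization landscape. In other truncation problems, a known cohort size fixes the scale (Li and Qin, 1998; Hoshino et al., 2026). Here it fixes only the product of two scales.

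The logarithm in (1) reflects the borderline failure of an integrability condition familiar from random truncation (Woodroofe, 1985; Stute and Wang, 2008). To our knowledge, the estimator in Theorem 1(b), the inequality in Lemma 4, and the rate (1) are new.

### B.2 Covariate-Dependent Censoring

Lemma 1 combines the localization of Beran (1981) with the marked survival estimator of Huang and Louis (1998). Kernel balancing has been used to adjust for censoring by Kallus and Santacatterina (2018) and Pham et al. (2023). Criterion (3) is a continuous-time variant of that idea. We use these lemmas as tools and prove the forms that we need.

## Appendix C Preliminaries

We record four properties of the norm of Section 4.1.

**(P1)** The norm $\|\cdot\|$ is a Hilbert norm, and $\|\delta_x\|\lesssim1$ by the Sobolev embedding theorem. Hence $\|a\|\lesssim\sup|a|$. Also, an average of $N$ independent point masses with weights $O(1)$ has expected distance $O(N^{-1/2})$ from its mean. Testing with $g=1$ gives $|\mathbb Ea(X)|\le\|a\|$, so $|a|_\circ\lesssim\|a-c\|$ for every constant $c$.

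**(P2)** By the Leibniz rule, $\|a\nu\|\lesssim\|a\|_{C^m}\|\nu\|$.

**(P3)** Let $a=(a_1,a_2)$ and $b=(b_1,b_2)$ have $C^m$ norms $O(1)$. Suppose they take values in a box on which the derivatives of $\Psi$ up to order $m+1$ are $O(1)$. The identity

$$
\Psi(a)-\Psi(b)=\sum_i(a_i-b_i)\int_0^1\partial_i\Psi\bigl(b+v(a-b)\bigr)\,dv,
\tag{4}
$$

the chain rule, and (P2) give $\|\Psi(a)-\Psi(b)\|\lesssim\sum_i\|a_i-b_i\|$.

Call a function *regular* if its $C^m$ norm is $O(1)$ and its infimum is $\gtrsim1$. For regular scalar functions, it follows that $\|\log a-\log b\|\asymp\|a-b\|$. Under Assumption 2, $F_j(t)/t$ is regular for $0<t\le\tau$.

**(P4)** Taking $b=\mathbb Ea(X)$ in (4) gives $|\Psi(a)|_\circ\lesssim\sum_i|a_i|_\circ$. Suppose also that the box contains the origin, $\nabla\Psi(0)=0$, and $\|a_i\|_{C^m}\lesssim\theta\le1$. Then the integrals in (4) have $C^m$ norms $O(\theta)$, so $|\Psi(a)|_\circ\lesssim\theta\sum_i|a_i|_\circ$.

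## Appendix D Proofs

### D.1 Proof of Lemma 1

The mass of $\hat H_x$ is a lower Riemann sum for part of $\int_0^\infty e^{-v}dv$, so it is at most one.

A cubic partitioning estimate with side $h\to0$ and $nh^d\to\infty$ is $L^2$-consistent for every covariate law and every bounded response (Györfi et al., 2002, Theorem 4.2). Apply this to the responses $V$, $V\mathbb I(Z\le t,U\le u)$, and $\mathbb I(Y\ge y)$ with rational $t,u,y$. Every subsequence has a further subsequence along which all these estimates converge almost surely at $x=X$.

Along it, $\hat N_x$ converges weakly to the measure $N_x$ with density $G(z+u)f_1(z)f_2(u)$ on $z+u\le\tau$. By monotonicity, $\hat\pi_x(y_n)\to G(y)S(y)>0$ whenever $y_n\to y\in(0,\tau)$ and $G$ is continuous at $y$. The exceptional lines $z+u=y$ form an $N_x$-null set. For each $y<\tau$, the function $1/\hat\pi_x$ is eventually bounded on $[0,y]$.

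The extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) now gives

$$
\hat A_x\{z+u\le y\}\to\iint_{z+u\le y}\frac{f_1(z)f_2(u)}{S(z+u)}\,dz\,du=-\log S(y).
$$

By monotonicity, the convergence is locally uniform on $[0,\tau)$. A second application gives $\hat H(t,u\mid x)\to H(t,u\mid x)$ for $t+u<\tau$. Bounded convergence completes the proof. ∎

### D.2 Proof of Lemma 2

Put $c=1-e^{-a}$ and $\kappa=a'/a\ne1$. The function $J=R_{a'}\circ R_a^{-1}$ on $[0,1]$ satisfies

$$
J(v)=\frac{1-(1-cv)^\kappa}{1-(1-c)^\kappa},\qquad
\frac{d}{dv}\log\frac{dJ}{dv}=-\frac{(\kappa-1)c}{1-cv}.
$$

It fixes $0$ and $1$ and is strictly convex or strictly concave. It therefore has no other fixed point, which proves the last assertion.

Suppose two points have the same image under $\Pi$. Their functions $J$ and $\tilde J$ agree at $0$, at $1$, and at two interior points. By Rolle's theorem, their derivatives agree at three points. Applying Rolle's theorem to the logarithm of the ratio of these derivatives shows that

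$$
(\kappa-1)c(1-\tilde cv)=(\tilde\kappa-1)\tilde c(1-cv)
$$

at two points, and hence identically. Since $(\kappa-1)c\ne0$, we get $c=\tilde c$ and $\kappa=\tilde\kappa$. This determines $a$ and $a'$, and then $l_1$ and $l_2$.

Thus $\Pi$ is a continuous injection from an open subset of $\mathbb R^4$ into $\mathbb R^4$. By Brouwer's invariance of domain, it is an open map. ∎

### D.3 Proof of Theorem 1

All estimators are clipped to $[0,1]$, so convergence in probability suffices.

**(a)** Let $\hat F_1$ and $\hat F_2$ be the marginals of $\hat H_x$. Since the mass is at most one,

$$
0\le\hat F_1(t)-\hat H(t,u)\le1-\hat H(u,u).
$$

Lemma 1 gives $\limsup\mathbb E|\hat F_1(t\mid X)-F_1(t\mid X)|\le2\mathbb E[1-H(u,u\mid X)]$. Let $u\to\infty$. The argument for $F_2$ is symmetric.

**(b)** Put $a(x)=\Lambda_1(t_1\mid x)$ and $l_j=\Lambda_1(t_{j+1}\mid x)/a(x)$ for $j=1,2$. The $l_j$ do not depend on $x$, and $0<l_2<l_1<1$. We have

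$$
R(x):=\frac{\bigl(H(t_2,t_2\mid x),\,H(t_3,t_2\mid x)\bigr)}{H(t_1,t_2\mid x)}=\bigl(R_{a(x)}(l_1),R_{a(x)}(l_2)\bigr).
$$

Let $\hat R(x)\in[0,1]^2$ be the plug-in estimate from half of the sample. It is consistent by Lemma 1.

On the image of $\Pi$, let $\Phi=1-e^{-a}$, where $a$ is the first coordinate of $\Pi^{-1}$. Set $\Phi=0$ elsewhere. Summing over the other half of the sample, define

$$
\hat F_1(t_1\mid x):=\frac{\sum_i|\hat R(x)-\hat R(X_i)|\,\Phi(\hat R(x),\hat R(X_i))}{\sum_i|\hat R(x)-\hat R(X_i)|}.
$$

The map $(v,v')\mapsto|v-v'|\Phi(v,v')$ is bounded on $[0,1]^4$. It is continuous at every point of the diagonal and, by Lemma 2, at every point of the image of $\Pi$. Each pair $(R(x),R(x'))$ lies in one of these two sets, and the value of the map there is $|R(x)-R(x')|F_1(t_1\mid x)$.

By continuous mapping, bounded convergence, and the law of large numbers, the averaged numerator and denominator at $x=X$ converge to $F_1(t_1\mid X)\,\Gamma(X)$ and $\Gamma(X)$, respectively. Here $\Gamma(x)=\int|R(x)-R(x')|\,P(dx')$. Since $\phi(X)$ is nonconstant, Lemma 2 gives $\Gamma>0$. Hence $\hat F_1(t_1)$ is consistent.

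For any $t<\tau$, choose $0<u<\tau-\max\{t,t_1\}$ and substitute estimates into $F_1(t)=F_1(t_1)H(t,u)/H(t_1,u)$. Then use $F_2(t)=H(u,t)/F_1(u)$.

**(c)** Part (a) estimates $F_2$ and the source event distribution in $P_s$-probability. Since $P\ll P_s$, convergence also holds in $P$-probability. For $t<\tau$, use $F_1(t)=H(t,u)/F_2(u)$ with $u=(\tau-t)/2$. Under the additional condition, use $\Lambda_1(t)=\Lambda_1(t_1)\Lambda_s(t)/\Lambda_s(t_1)$ for all $t$. ∎

### D.4 Proof of Lemma 3

Let $\alpha(z,u\mid x)=f_1(z\mid x)f_2(u\mid x)/S(z+u\mid x)$. Since $S(y)=1-\iint_{z+u\le y}f_1f_2$ and $S\ge e^{-B}$ on the window, we have $\|\alpha(z,u\mid\cdot)\|_{C^m}\lesssim1$.

Use the filtration generated by the covariates, $\hat P$, and the histories observed up to time $y$. Under independent censoring, the report of individual $i$ is a marked point process in the time $y=z+u$, with compensator $\mathbb I(Y_i\ge z+u)\,\alpha(z,u\mid X_i)\,dz\,du$ (Andersen et al., 1993, Chapters II and III). The weights are bounded and predictable. Put

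$$
\Xi_y:=\frac1N\sum_i\mathbb I(Y_i\ge y)w_i(y)\delta_{X_i}-S(y)P.
$$

Then

$$
\hat\mu[\psi]-\Bigl(\iint\psi f_1f_2\Bigr)P=M[\psi]+\iint\psi\,\alpha\,\Xi_{z+u}\,dz\,du,
\tag{5}
$$

where $M[\psi]$ is a sum of $N$ orthogonal martingale integrals. The martingale isometry, applied in an orthonormal basis of $\mathcal H$, gives $\mathbb E\|M[\psi]\|^2\lesssim N^{-1}\iint\bar\psi^2$. By (P2), it remains to prove that $\mathbb E\|\Xi_y\|\lesssim\varsigma:=N^{-1/2}+N'^{-1/2}$.

Let $\Upsilon_y:=\hat\mu[\mathbb I(z+u<y)]-(1-S(y))P$. The minimum of (3) is $\|\Xi_y+\Upsilon_y+P-\hat P\|$. The weights $w_i^*=(dP/dP_0)(X_i)/G(y\mid X_i)$, where $P_0$ is the covariate law of the cohort, are feasible. Their version $\Xi_y^*$ of $\Xi_y$ is a centered average of independent terms, so $\mathbb E\|\Xi_y^*\|\lesssim N^{-1/2}$ by (P1). Minimality gives

$$
\|\Xi_y\|\le\|\Xi_y^*\|+2\|\Upsilon_y\|+2\|\hat P-P\|.
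$$

Applying (5) with $\psi=\mathbb I(z+u<y)$, we obtain

$$
\mathbb E\|\Xi_y\|\lesssim\varsigma+\int_0^y\mathbb E\|\Xi_v\|\,dv.
$$

The integrand is bounded and $y\le1$, so Grönwall's inequality finishes the proof. ∎

### D.5 Proof of Lemma 4

Write $\Delta$ for the candidate value minus the true value. The bound $L\lesssim1$ follows from $F_j(t_k),F_j'(t_k)\lesssim t_k$.

**Step 1: reduction to one time point.** Put $\ell_{j,k}=\Delta\log F_j(t_k)$. By (P3),

$$
L\asymp\sum_k2^{-k}\bigl(\|\ell_{1,k}\|+\|\ell_{2,k}\|\bigr),\qquad
D\asymp\sum_k2^{-k}\bigl(\|\ell_{1,k}+\ell_{2,1}\|+\|\ell_{1,1}+\ell_{2,k}\|\bigr).
$$

The triangle inequality yields, for every $k$,

$$
L\lesssim D+\|\ell_{2,1}\|\lesssim2^kD+\|\ell_{1,k}\|.
\tag{6}
$$

**Step 2: the source bound.** We have

$$
\ell_{2,1}=\Delta\log H_s(\tfrac12,t_1)-\Delta\log H_s(\tfrac12,\tfrac12)+\Delta\log F_2(\tfrac12).
$$

The functions $H_s(\frac12,t_1)/\tau$ and $H_s(\frac12,\frac12)$ are regular in both models. The last term is at most $2\eta$ in absolute value. Hence (6) gives $L\lesssim D+D_s+\eta$.

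**Step 3: two log odds under proportional hazards.** Let $\theta=t_k$, where $k$ is a large integer to be fixed in Step 4. Until then, no hidden constant depends on $k$. Put

$$
a=\Lambda_1(\theta\mid\cdot),\qquad l_j=\Lambda_1(t_{k+j})/a,\qquad \xi_j=\log\frac{l_j}{1-l_j}\qquad(j=1,2),
$$

and define $a',l_j',\xi_j'$ for the candidate. The $l_j$ are constants, and $l_2$, $l_1-l_2$, and $1-l_1$ are all at least $1/(4B^2)$. The same holds for the candidate. Moreover, $a/\theta$ and $a'/\theta$ are regular.

For $\xi=\log(l/(1-l))$, define

$$
\Omega(a,\xi):=\log\frac{1-e^{-al}}{e^{-al}-e^{-a}}
=\frac a2+\log\frac{\sinh(al/2)}{\sinh(a(1-l)/2)}
=\xi+\frac a2+a^2\Theta(a,\xi).
$$

The function $\Theta$ is smooth on $\mathbb R^2$, and $\Theta(0,\xi)=(2l-1)/24$. The delay cancels from

$$
\Omega(a,\xi_j)=\log H(t_{k+j},t_1)-\log\bigl(H(t_k,t_1)-H(t_{k+j},t_1)\bigr).
$$

Both arguments of the logarithms are regular after division by $\theta\tau$. Therefore

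$$
\|\Omega(a',\xi_j')-\Omega(a,\xi_j)\|\lesssim D_k:=2^kD.
$$

This difference equals $A_j(a,a')\Delta a-\tilde A_j(a')\,d_j$, where $d_j=\xi_j-\xi_j'$ and

$$
A_j(v,v')=\int_0^1\partial_a\Omega\bigl(v+y(v'-v),\xi_j\bigr)dy,\qquad
\tilde A_j(v')=\int_0^1\partial_\xi\Omega\bigl(v',\xi_j-yd_j\bigr)dy.
$$

The first-order Taylor polynomials of $A_j$ and $\tilde A_j$ at the origin are $\frac12+\frac{2l_j-1}{24}(v+v')$ and $1$. For large $k$, we have $A_j\ge1/4$ on $[0,B\theta]^2$. On this box, $W_j=\tilde A_j/A_j$ has bounded derivatives up to order $m+1$. Its first-order Taylor polynomial is $2+c_j(v+v')$, where $c_j=(1-2l_j)/6$. By (P2),

$$
\|\Delta a-d_jW_j(a,a')\|\lesssim D_k\qquad(j=1,2).
\tag{7}
$$

**Step 4: recovering the scale.** Put $\delta=\mathbb E\Delta a(X)$ and $\Sigma=|a|_\circ+|a'|_\circ$. Both are $O(\theta)$. Testing (7) with $g=1$ and using $W_j=2+O(\theta)$ gives

$$
d_j=\delta/2+O(\theta|\delta|+D_k).
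$$

By (P4), $|W_j(a,a')|_\circ\lesssim\Sigma$ and $|W_j(a,a')-c_j(a+a')|_\circ\lesssim\theta\Sigma$. Hence (7) implies

$$
\bigl|\Delta a-\tfrac12\delta c_j(a+a')\bigr|_\circ\lesssim D_k+\theta|\delta|\Sigma\qquad(j=1,2).
$$

Since $|c_1-c_2|\ge1/(12B^2)$, subtracting the two relations and substituting back gives

$$
|\delta|\,|a+a'|_\circ+|\Delta a|_\circ\lesssim D_k+\theta|\delta|\Sigma.
$$

Now $\Sigma\le|a+a'|_\circ+|\Delta a|_\circ$ and $|\delta|\lesssim1$, so $|\delta|\Sigma\lesssim D_k+\theta|\delta|\Sigma$. As $\theta\le2^{-k}$, we can fix $k=k(B,d)$ large enough to absorb the last term. Then $\theta\asymp\tau$, $D_k\asymp D$, and

$$
|\delta|\Sigma+|\Delta a|_\circ\lesssim D.
\tag{8}
$$

By (P4),

$$
\sigma\le|\log(a/\theta)|_\circ\lesssim|a|_\circ/\tau\lesssim1.
\tag{9}
$$

Thus $\|\Delta a\|\lesssim|\Delta a|_\circ+|\delta|\lesssim D/(\sigma\tau)$. By (P3), $\|\ell_{1,k}\|\lesssim\|\Delta a\|/\tau$. Inequality (6) gives $L\lesssim D/(\sigma\tau^2)$, which is the claim for $p=3$.

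**Step 5: covariate-free delays.** For $p=2$, the ratio $c=F_2(t_1)/F_2'(t_1)\asymp1$ is constant in $x$. Put $q=1-e^{-a}$ and $q'=1-e^{-a'}$. Then $q'-cq=\Delta H(\theta,t_1)/F_2'(t_1)$ has norm $O(\tau D)$.

Also $q'-q=W_0(a,a')\Delta a$, where $W_0(v,v')=\int_0^1e^{-v-y(v'-v)}dy$. By (P2), (P4), and (8),

$$
|q'-q|_\circ\lesssim\|W_0(a,a')(\Delta a-\delta)\|+|\delta|\,|W_0(a,a')|_\circ\lesssim D.
$$

Hence $|c-1|\,|q|_\circ\lesssim D$. Since $a=-\log(1-q)$, (P4) and (9) give $|q|_\circ\gtrsim|a|_\circ\gtrsim\sigma\tau$. Therefore $\|\ell_{2,1}\|\lesssim|c-1|\lesssim D/(\sigma\tau)$, and (6) completes the proof. ∎

### D.6 Proof of Theorem 2

The criterion $\mathcal Q$ is continuous in the countable array of functions that it involves, viewed in the separable space $\ell^1(C([0,1]^d))$. The first-stage candidate can therefore be chosen measurably, as the first suitable member of a fixed countable dense set of candidates.

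By Lemma 3, (P1), and (P2),

$$
\mathbb E\|\hat\mu(t_k,t_1)-H(t_k,t_1)\hat P\|\lesssim\sqrt{t_k\tau/n},
$$

and the same bound holds with the arguments exchanged. Summing over $k$ gives $\mathbb E\mathcal D(\hat\mu-H\hat P)\lesssim\varepsilon$. The same results give $\mathbb E\mathcal D_s(\hat\mu_s-H_s\hat P)\lesssim\varepsilon_s$. So the value $\mathcal Q^*$ at the true model has expectation $O(1)$.

For the selected candidate, the triangle inequality and (P2) give

$$
D\le\varepsilon(2\mathcal Q^*+1)+O(\|\hat P-P\|),\qquad
D_s\le\varepsilon_s(2\mathcal Q^*+1)+O(\|\hat P-P\|).
$$

Thus $\mathbb ED\lesssim\varepsilon$ and $\mathbb ED_s\lesssim\varepsilon_s$. Lemma 4 yields

$$
\mathbb EL\lesssim\varepsilon+\rho.
\tag{10}
$$

Now condition on the first stage, and put $t^*=\min\{t,\tau-n^{-1/2}\}$. We have $\bar\psi_t\lesssim\mathbb I(z\le t^*,u\le b(z))/b(z)$ and $b(z)\ge(\tau-z)/2$. Hence $\iint\bar\psi_t\lesssim\tau$ and $\iint\bar\psi_t^2\lesssim\log(\tau/(\tau-t^*))$. By Lemma 3, the expected distance from $\hat\nu_1(t)$ to $(\iint\psi_tf_1f_2)P$ is at most a constant times

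$$
n^{-1/2}\bigl(1+\log(\tau/(\tau-t^*))\bigr)^{1/2}.
$$

The remaining error is

$$
\iint\psi_tf_1f_2-F_1(t)=\int_0^{t^*}f_1(z)\,\frac{F_2(b(z))-\hat F_2(b(z))}{\hat F_2(b(z))}\,dz-\int_{t^*}^tf_1(z)\,dz.
$$

The set $\{z:b(z)=t_k\}$ has length $t_k$. By (P2), the norm of this error is at most a constant times

$$
\sum_k\|\hat F_2(t_k)-F_2(t_k)\|+n^{-1/2}\le\tau L+n^{-1/2}.
$$

Divide by $\tau$ and apply (10). The proof for $j=2$ is symmetric. ∎

### D.7 Proof of Theorem 3

We use the two-point method (Tsybakov, 2009, Chapter 2). If two joint laws of the data have Kullback–Leibler divergence at most $1/2$, every estimator has expected absolute error at least a quarter of the parameter difference under one of them.

**Reference model.** In both cohorts, let $X$ be uniform on $\{0,1\}^d$ and $C=\infty$. Write $x_1$ for the first coordinate. Let $h_1(t\mid x)=e^{\beta x_1}$ and $h_s=1$, where $\beta=10\sigma\le1/4$, or $\beta=0$ for $\mathcal M_0$. Let $f_2=2-\eta$ on $[0,\frac12]$ and $f_2=0$ on $(\frac12,1]$, with the remaining mass beyond $1$.

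Testing with $g=x_1/\sqrt{4/3}$ shows that $|\beta'x_1|_\circ\ge\beta'/5$ for $\beta'\ge0$. Thus every coefficient $\beta'\ge\beta/2$ meets the constraint involving $\sigma$. All the models below satisfy the bounds involving $B$ once $B\ge B_0(d)$.

Given $X$, an observation either has density $q=f_1f_2$ on the triangle or falls in an atom of mass $S(\omega)\ge1/3$. Apply the Cauchy–Schwarz inequality to the contribution of the atom. For one observation from an alternative with product density $q'\ll q$, this gives

$$
\mathrm{KL}\le\chi^2\le3\,\mathbb E\iint(q'/q-1)^2q.
\tag{11}
$$

Below, $c_0>0$ is a sufficiently small absolute constant.

**The logarithmic term.** Let $\ell=\log(1+\tau\sqrt n)$, so that $\ell\ge1$ and $\ell\asymp\log(n\tau^2)$. On $[0,\tau]$, multiply only the target event hazard by $1+\zeta(t)$, where

$$
\zeta(t)=\frac{c_0(n\ell)^{-1/2}}{\tau-t+n^{-1/2}}\le c_0.
$$

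Since $\zeta$ is increasing, $\int_0^z\zeta\le\zeta(z)$, and therefore $|q'/q-1|\lesssim\zeta(z)$. By (11), the total divergence is at most a constant times $n\int_0^\tau(\tau-z)\zeta(z)^2dz\le c_0^2$. The risk $\Pr(T_1\le\tau)$ increases by at least a constant times $\int_0^\tau\zeta=c_0\sqrt{\ell/n}$. This proves the lower bound given by the first term of (1).

**The scale term in the target.** For $\gamma\in[0,\frac14]$, the density $(1+\gamma)e^{-t}$ on $[0,1]$ has hazard and cumulative hazard

$$
\lambda_\gamma(t)=\frac{1+\gamma}{1-\gamma(e^t-1)},\qquad
K_\gamma(t)=t-\log\bigl(1-\gamma(e^t-1)\bigr).
$$

Note that $0\le K_\gamma(t)-(1+\gamma)t\lesssim\gamma t^2$.

Fix $\delta\in[0,\frac14]$ and put $\varphi=e^\beta$. Define $\varphi'=e^{\beta'}$ by

$$
\varphi'=\varphi\quad(p=2\text{ or }\mathcal M_0),\qquad
\varphi'=1+\frac{\varphi-1}{1+\delta}\quad(p=3).
$$

Concavity of the logarithm gives $\beta'\ge\beta/(1+\delta)\ge\beta/2$. The function $c(x)=(1+\delta)e^{(\beta'-\beta)x_1}$ takes values in $[1,1+\delta]$, and it is constant for $p=2$. On $[0,\tau]$, set

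$$
h_1'(t\mid x)=\lambda_\delta(t)e^{\beta'x_1},\qquad f_2'(u\mid x)=f_2(u)/c(x).
$$

At $x_1=0$, we have $q'=q$. At $x_1=1$,

$$
\log\frac{q'}q=(\varphi-1)z-(\varphi'-1)K_\delta(z)=O(\sigma\delta\tau^{p-1}).
$$

By (11), the target sample contributes a divergence $O(n\sigma^2\delta^2\tau^{2p})$. For $\mathcal M_0$, it contributes zero.

At $x_1=0$, the risk at $\tau$ increases by $\delta(1-e^{-\tau})$. At $x_1=1$, it does not decrease, because $\varphi'K_\delta(\tau)\ge\varphi'(1+\delta)\tau\ge\varphi\tau$. So $\Pr(T_1\le\tau)$ increases by at least $\delta\tau/4$.

**The scale term in the source.** We complete the alternative in two ways.

First, keep $h_s$ unchanged. Multiply $f_2$ by $1+4\tau(1-1/c(x))$ on $(\frac14,\frac12]$, and leave it unchanged elsewhere beyond $\tau$. This restores the mass removed from $[0,\tau]$ and preserves $F_2(\frac12)$. By (11), the source contributes a divergence $O(n_s\tau\delta^2)$. We may therefore take

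$$
\delta=c_0\min\bigl\{1,\ (\sigma\tau^p\sqrt n)^{-1},\ (n_s\tau)^{-1/2}\bigr\}.
$$

This construction also covers $n_s=0$.

Second, set $f_2'=f_2/c(x)$ on all of $[0,1]$, place the remaining mass beyond $1$, and let $h_s'(t\mid x)=\lambda_{c(x)-1}(t)$. The source event density is multiplied by $c(x)$, so the law of the source data is unchanged. Also $1-F_2'(\frac12\mid x)\le\eta/2+\delta$, so Assumption 3 holds if $\delta\le\eta/2$. We may therefore take

$$
\delta=c_0\min\bigl\{1,\ (\sigma\tau^p\sqrt n)^{-1},\ \eta\bigr\}.
$$

The larger of these two values of $\delta$ is at least $c_0\rho/2$. Together with the logarithmic term, this proves the theorem. ∎

### D.8 Proof of Corollary 1

Among the functions $F_j'(t\mid\cdot)$ of candidates, choose $\tilde F_j(t)$ to minimize $\|F_j'(t)\tilde P-\hat\nu_j(t)\|$ to within $\tau/\sqrt n$. These functions have $C^m$ norms $O(\tau)$. Theorem 2, (P1), and (P2) therefore give $\mathbb E\|\tilde F_j(t)-F_j(t)\|\lesssim\tau r$. Testing with $g=\tilde F_j(t)-F_j(t)$, whose $\mathcal H$ norm is $O(\tau)$, proves the first claim.

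For the second claim, let $t>0$ and restrict this last minimization to Cox candidates. Then $\ell=\log(\tilde\Lambda_1(t)/\Lambda_1(t))$ is affine in $x$, and (P3) gives $\|\ell\|\lesssim\|\tilde F_1(t)-F_1(t)\|/t$. Testing with $1$ and the coordinate functions, and using $\operatorname{Cov}(X)\succeq I/B$, gives $\sup|\ell|\lesssim\|\ell\|$. Consequently,

$$
\sup_x|\tilde F_1(t\mid x)-F_1(t\mid x)|\lesssim t\sup|\ell|\lesssim\|\tilde F_1(t)-F_1(t)\|.
$$

The models of Section D.7 belong to this subclass and have a known covariate law. Averaging an estimate of $F_1(\tau\mid x)$ over that law gives an estimate of $\Pr(T_1\le\tau)$, so Theorem 3 supplies the matching lower bound. ∎
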